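# The Limits of Precision of Probabilistic Bounds Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the classes of rule graphs on which local inference can deliver precise probability bounds. The results cover every sound calculus with a bounded number of premises per step, even if it may form arbitrary Boolean events and run forever. A calculus that propagates intervals for conditional probabilities can be precise on a class of graphs if and only if the class has bounded treedepth. In that case a single step suffices. A calculus that propagates arbitrary statements about boundedly many events can be precise if and only if the class has bounded treewidth. Outside these classes the failure is total: the calculus answers $[0,1]$ where the precise answer is an arbitrarily short interval or a single point. No complexity assumption is used.

## 1 Introduction

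Bounds on conditional probabilities can be deduced globally, by linear programming over all possible worlds, or locally, by repeatedly applying small inference rules. Local deduction explains its results and fits the fixpoint evaluation of deductive databases. Many such calculi have therefore been designed, among them those of [ADP 91] and [FrHa 94] and the DUCK calculus of Thöne, Güntzer and Kießling [TGK 92]. The last paper finds the precise rule for a chain of three events. It closes by asking for a static analysis that recognizes when local deduction is insufficient.

A failure of one calculus says little about this question, since a better rule might repair it. The closest general result is due to Lukasiewicz [Luk 98]. He shows that boundedly many premises cannot suffice when all events must be conjunctions of unnegated variables. His argument depends on this restriction, and he points out that his example can be solved once disjunctions are available for intermediate results.

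On the positive side, local deduction is precise on trees of bidirectional point rules between unnegated variables [Luk 99]. Van der Gaag [Gaa 90] obtains precise bounds by passing whole polytopes along a join tree. The complete axiom system of [FHM 90] uses linear inequalities of unbounded length. The logic of purely comparative probability has no finite axiomatization [IIMM 23], but that result concerns neither numerical bounds nor the shape of a rule base.

We answer the question at the level of rule graphs, for all local calculi at once and with no restriction on the events they form. For interval calculi, long paths are the only obstruction. For calculi with arbitrary statements of bounded size, large treewidth is the only obstruction. We also show that the number of probabilities handled in one step must be exponential in the treewidth.

Treewidth is known to govern inference in graphical models under complexity assumptions [CSH 08], and to govern $k$-consistency for constraint problems [ABD 07]. Such results do not apply here. Our derivations have unlimited length, and a single event may depend on all variables. With this freedom propositional reasoning is trivial, because a whole knowledge base can be conjoined into one event. The obstructions we find are therefore probabilistic ones.

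Section 2 defines local calculi and gives the two cases in which they are precise. Section 3 proves that there are no others. Section 4 summarizes and lists what remains open.

## 2 Local Calculi for Uncertain Inference

### 2.1 Rules and Calculi

Let $V$ be a finite set of Boolean variables and $\Omega=\{0,1\}^V$ the set of worlds. An *event* is any subset of $\Omega$, and a *basic event* is a variable or its complement. We identify events with their indicator functions. For a signed measure $P$ and a function $f$ we write $P(f)=\sum_x P(x)f(x)$.

**Definition 2.1 (Uncertain rule)**
For events $A,B$ and $0\le x_1\le x_2\le 1$, the rule $A\xrightarrow{x_1,x_2}B$ holds in a distribution $P$ iff
$$x_1P(A)\le P(AB)\le x_2P(A).$$
We call $A$ its *condition*. If $x_1=x_2=x$ we write $A\xrightarrow{x}B$ and speak of a *point rule*.

A *rule base* $\mathcal R$ is a finite set of rules. It *lives on* a graph $G$ with vertex set $V$ if the variables occurring in any one rule are pairwise adjacent. It is *elementary* if it consists of point rules between basic events with rational probabilities.

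This is the semantics of [FrHa 94] and [Luk 99]. In [TGK 92] a rule also asserts $P(A)>0$. We indicate below why the negative results hold under that reading too.

**Definition 2.2 (Local calculus)**
A *statement of size $d$* is a list of $d$ events together with an arbitrary condition on their joint distribution. A *$(d,k)$-calculus* is any collection of inferences with at most $k$ premises and one conclusion, all of size at most $d$. Each inference must be sound: every distribution satisfying the premises satisfies the conclusion.

A *local calculus* is a $(d,k)$-calculus for some $d,k\ge2$ that do not depend on $V$. An *interval calculus* is a local calculus all of whose statements are uncertain rules.

The collection of inferences need not be computable. Statements may be nonlinear or disjunctive; conditional independence, for example, has size three. On rule bases without independences, DUCK together with precise rule chaining is an interval calculus with $k=4$.

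**Definition 2.3 (Precision)**
A *query* is a pair of events $(B|A)$ such that $P(A)>0$ in some model of $\mathcal R$. Its *precise answer* is the smallest closed interval containing $P(B|A)$ for all such models. The *answer of a calculus* is the intersection of $[0,1]$ with all intervals $[x_1,x_2]$ for which it derives $A\xrightarrow{x_1,x_2}B$ from $\mathcal R$.

A calculus is *precise on a class of graphs* if the two answers agree for all rule bases living on these graphs and all queries between basic events.

Thus a propagation that does not terminate is credited with its limit.

### 2.2 Two Cases of Precise Local Deduction

Both proofs use the usual gluing fact. Two nonnegative measures on sets of variables $S$ and $S'$ that have the same marginal on $S\cap S'$ have a common extension.

**Theorem 2.4 (Short paths)**
*Suppose $G$ has a depth-first search forest whose branches have at most $h$ vertices. If $\mathcal R$ lives on $G$, then the precise answer to a query in $q$ variables is entailed by at most $2\cdot2^{(h+q)(h+1)}$ rules of $\mathcal R$.*

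**Proof:** We regard rules as homogeneous inequalities on nonnegative measures. Add a common root above the forest. The variables of a rule lie on one branch. Assign the rule to the deepest of them, or to the root if there are none. Let $\mathcal R_v$ be the rules assigned in the subtree of $v$. Let $S_v$ consist of the query variables and the variables on the path from the root to $v$. Put $N=2^{h+q}$.

We show by induction on the height $t$ of $v$ that every inequality $P(f)\ge0$ in the variables $S_v$ entailed by $\mathcal R_v$ is entailed by at most $N^{t+1}$ rules.

By gluing, a nonnegative measure on $S_v$ extends to a solution of $\mathcal R_v$ iff it satisfies the rules assigned to $v$ and, for each child $u$, extends to a solution of $\mathcal R_u$. The latter condition is a finite system of homogeneous inequalities in the variables $S_v\subseteq S_u$. Each of them is entailed by at most $N^t$ rules.

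The space has dimension at most $N$. By the theorems of Farkas and Carathéodory, $P(f)\ge0$ is a nonnegative combination of at most $N$ inequalities taken from these systems, from the rules at $v$, and from nonnegativity. This completes the induction. Now apply the claim at the root to the two bounds of the query. ∎

The second case is essentially the algorithm of [Gaa 90].

**Theorem 2.5 (Join trees)**
*Some $(w+3,2)$-calculus is precise on the graphs of treewidth at most $w$.*

**Proof:** Take a rooted tree decomposition and add the query variables to every bag. Assign each rule to a bag containing its variables, and define $\mathcal R_v$ as before. For $\mathcal R'\subseteq\mathcal R_v$, let $\Sigma(v,\mathcal R')$ state that the marginal on the bag of $v$ extends to a model of $\mathcal R'$.

The statement $\Sigma(v,\emptyset)$ needs no premise. From $\Sigma(v,\mathcal R')$ and a rule $r$ assigned to $v$ we infer $\Sigma(v,\mathcal R'\cup\{r\})$. If $u$ is a child of $v$ and $\mathcal R'\cap\mathcal R_u=\emptyset$, then $\Sigma(v,\mathcal R')$ and $\Sigma(u,\mathcal R_u)$ give $\Sigma(v,\mathcal R'\cup\mathcal R_u)$ by gluing. At the root we reach a statement that entails the precise answer. ∎

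## 3 The Limits of Local Probabilistic Entailment

A class of graphs has bounded treedepth iff the lengths of the paths in its graphs are bounded [NeOs 12]. We use only this description of treedepth.

**Theorem 3.1 (Classification)**
*Let $\mathcal G$ be any class of finite graphs.*

*(a) Some interval calculus is precise on $\mathcal G$ iff $\mathcal G$ has bounded treedepth.*

*(b) Some local calculus is precise on $\mathcal G$ iff $\mathcal G$ has bounded treewidth.*

Sufficiency was shown in Section 2.2. Necessity in (a) follows from Theorem 3.2. Necessity in (b) follows from Theorem 3.4 and the theorem of Robertson and Seymour [RoSe 86] that any fixed planar graph is a minor of every graph of sufficiently large treewidth.

### 3.1 The Long Chain Theorem

**Theorem 3.2 (Long chains)**
*Let $k\ge2$ and $\ell\ge1$ be integers and $\delta=2^{-\ell}$. Suppose $G$ contains a path with $22k(\ell+30)+6$ vertices. Then there are an elementary rule base on $G$ and variables $X,Y$ such that the precise answer to $(Y|X)$ is $[0,\delta]$, while every interval calculus with at most $k$ premises answers $[0,1]$.*

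In contrast to [Luk 98], the calculus may form arbitrary events and the rule base is a simple chain. The theorem is compatible with [Luk 99] because our chain uses negated conditions.

We need the following observation here and in Section 3.2.

**Lemma 3.3 (Few values, few coordinates)**
*Let $f$ be a function on a product of finite sets, indexed by the vertices of a graph of maximum degree $\Delta$. Suppose $f$ is a sum of terms that each depend on one coordinate or on two adjacent coordinates. If $f$ takes at most $D$ values, then it depends on at most $(\Delta^2+1)(D-1)$ coordinates.*

**Proof:** Otherwise we can greedily choose $D$ coordinates on which $f$ depends, at pairwise distance at least three. The effect of changing one of them depends only on its neighbours, and the closed neighbourhoods are disjoint. Fix the neighbours so that each chosen coordinate admits a change that increases $f$. Making these changes in turn gives $D+1$ values. ∎

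To prove Theorem 3.2 we construct many distributions that give the wrong answer and each violate only one link of the chain. We then show that every derivable rule holds in nearly all of them. Counting the axioms on which a derived line depends is a familiar device from proof complexity [BeWi 01].

**Proof: the chain and its models**

Put
$$r=\ell+30,\quad s=11r,\quad n=2sk+2,\quad c=2^{-22},\quad \zeta=c\delta,\quad \eta=2^{1-n}c .$$
Name the vertices of the path $X,X',Z_1,\dots,Z_n,Y',Y$. The rule base $\mathcal R$ is
$$
\begin{array}{llll}
X\xrightarrow{\zeta}X', & \overline X\xrightarrow{0}X', & X'\xrightarrow{1}Z_1, & \overline{X'}\xrightarrow{1/2}Z_1,\\
Y\xrightarrow{\eta}Y', & \overline Y\xrightarrow{0}Y', & Y'\xrightarrow{1}Z_n, & \overline{Y'}\xrightarrow{1/2}Z_n,\\
Z_a\xrightarrow{3/4}Z_{a+1}, & \overline{Z_a}\xrightarrow{1/4}Z_{a+1} & (1\le a<n).
\end{array}
$$
The last two rules form *link $a$*. In all worlds used below, the variables off the path are false.

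Let $z_a=2Z_a-1$. Call a world *admissible* if in it $X'$ implies $XZ_1$ and $Y'$ implies $YZ_n$. The models of $\mathcal R$ are the distributions on admissible worlds that satisfy
$$P(z_1)=P(X')=\zeta P(X),\qquad P(z_n)=P(Y')=\eta P(Y),$$
$$P(z_az_{a+1})=\tfrac12,\qquad P(z_{a+1})=\tfrac12P(z_a)\qquad(1\le a<n).$$
Hence $P(Y)=\delta P(X)$ in every model.

We single out five *layers* of admissible worlds, according to which of $X,Y,X',Y'$ are true:

| layer | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| true variables | none | $X$ | $X,Y$ | $X,Y,X'$ | $X,Y,Y'$ |
| masses (M) | – | $1-\delta$ | $\delta-\zeta-\eta\delta$ | $\zeta$ | $\eta\delta$ |
| masses (F) | – | $0$ | $1-\zeta-\eta$ | $\zeta$ | $\eta$ |

Layers 0, 1 and 2 each contain one world for every $z\in\{\pm1\}^n$. The distribution
$$\mu(z)=2^{-n}\prod_{a<n}\bigl(1+\tfrac12z_az_{a+1}\bigr)$$
on layer 0 is a model, and it is positive on all of that layer.

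Let $\omega$ be a nonnegative measure on the admissible worlds in $X\cup Y$, and let $e_1,\dots,e_n$ be real numbers. The functions $1$, $z_a$, $z_az_{a+1}$ are linearly independent on layer 0. So by adding to $\omega$ a signed measure on layer 0 we can obtain a signed measure $v$ with
$$v(1)=0,\qquad v(z_az_{a+1})=0,\qquad v(z_a)=e_a. \tag{1}$$
For small $\theta>0$, $\mu+\theta v$ is a distribution. It is a model if
$$e_1=\omega(X')=\zeta\omega(X),\qquad e_n=\omega(Y')=\eta\,\omega(Y),\qquad e_{a+1}=e_a/2. \tag{2}$$

Take $e_a=2^{1-a}\zeta$. Then every $\omega$ on layers 1–4 with the masses (M) satisfies (2), and it gives a model with $P(Y|X)=\delta$. We can also keep the values of $\omega(X),\omega(X'),\omega(Y),\omega(Y')$ and make $X$ and $Y$ disjoint. So the precise answer is $[0,\delta]$.

Now fix one $\omega$ on layers 1–4 with the masses (F). For $1\le j<n$ choose $v_j$ as in (1), with
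$$e_a=2^{1-a}\zeta\quad(a\le j),\qquad e_a=2^{1-a}c\quad(a>j).$$
The distribution $\nu_j=\mu+\theta v_j$ satisfies all rules except those of link $j$, and $\nu_j(Y|X)=1$. All the $\nu_j$ agree outside layer 0.

**Proof: an entailed rule rarely fails**

*Claim. For small $\theta$, every uncertain rule that is entailed by $\mathcal R$ and whose condition meets layer 0 fails in at most $2s$ of the $\nu_j$.*

An upper bound for $B$ is a lower bound for $\overline B$, so we consider lower bounds. Fix events $A,B$ with $A$ meeting layer 0. Let $t\in[0,1]$ be maximal such that $f=AB-tA$ has $P(f)\ge0$ in all models. There are finitely many pairs $A,B$. It therefore suffices to show that, for small $\theta$, we have $\nu_j(f)\ge0$ for all but $s$ indices $j$.

This is clear if $t=0$. If $t=1$, then $f\le0$, and $f$ vanishes on all five layers because some model is positive on all their worlds. It is also clear if $\mu(f)>0$. So assume $0<t<1$ and $\mu(f)=0$. Then $v(f)\ge0$ whenever $v$ satisfies (1) and (2), and we have to examine the sign of $v_j(f)$.

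*Step 1: the form of $f$ on layer 0.* Let $\varphi(z)$ be the restriction of $f$ to layer 0. For $\omega=0$ and $e=0$, both $v$ and $-v$ satisfy (1) and (2), so $v(\varphi)=0$. Hence
$$\varphi=\kappa_0+\sum_{a=1}^n\kappa_az_a+\sum_{a<n}\lambda_az_az_{a+1}.$$
The values of $\varphi$ lie in $\{1-t,0,-t\}$. By Lemma 3.3, $\varphi$ depends on a set $I$ of at most 10 indices, and only these occur in its nonzero terms. Since $\varphi\ne0$ and $\mu(\varphi)=0$, it takes both values $1-t$ and $-t$.

Define a distribution on $\{\pm1\}^I$ by
$$\mu'(z)=2^{-|I|}\prod_{a,\,a+1\in I}\bigl(1+\tfrac12z_az_{a+1}\bigr).$$
Its weights are multiples of $2^{-19}$, and it gives each term of $\varphi$ the same mean as $\mu$ does. Thus $\mu'(\varphi)=0$, which means $t=\mu'(\varphi>0)/\mu'(\varphi\ne0)$.

Multiply $f$, and with it $\varphi$, by $2^{19}\mu'(\varphi\ne0)$. The values of $f$ are now integers in an interval of length at most $2^{19}$. For $a\ge1$ the coefficient $\kappa_a$ is the uniform average of $\varphi z_a$, so
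$$\kappa_a\in2^{-10}\mathbb Z,\qquad|\kappa_a|\le2^{18}.$$

*Step 2: the other layers.* Regard $\varphi$ as a function on all layers and put $g=f-\varphi$. By (1),
$$v(f)=\omega(g)+\sum_{a=1}^n\kappa_ae_a. \tag{3}$$
Let $g_i$ be the minimum of $g$ on layer $i$. It is an integer with $|g_i|\le2^{19}$. Moreover $g_1,g_2\le0$, because $\varphi$ attains the largest value of $f$ and layers 1 and 2 contain every $z$.

Place the masses (M) on worlds where these minima are attained. Then (3) gives
$$(1-\delta)g_1+(\delta-\zeta-\eta\delta)\,g_2+\zeta S\ge0,\qquad\text{where } S=g_3+\sum_{a=1}^n2^{1-a}\kappa_a+2^{1-n}g_4 .$$
Here $|S|<2^{21}$, so $\zeta|S|<\delta/2<\delta-\zeta-\eta\delta$. It follows that $g_2=0$ and $S\ge0$.

*Step 3: the sign of $v_j(f)$.* Split $S=S_j+S_j'$ with $S_j=g_3+\sum_{1\le a\le j}2^{1-a}\kappa_a$. From (3) and $g_2=0$ we get
$$v_j(f)\ge\zeta S_j+cS_j'=\zeta\,(S_j+S_j'/\delta).$$
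Discard the indices $j$ for which one of $j+1,\dots,j+r$ lies in $I\cup\{n\}$. There are at most $11r=s$ of them. For every other $j$,
$$|S_j'|/\delta\le2^{\ell}\cdot2^{20-j-r}=2^{-10-j},\qquad S_j\in2^{-9-j}\mathbb Z .$$
If $S_j=0$, then $S_j'=S\ge0$. If $S_j\ne0$, then $|S_j|>|S_j'|/\delta\ge|S_j'|$, so $S\ge0$ forces $S_j>0$. In both cases $v_j(f)\ge0$. This proves the claim.

**Proof: every calculus answers $[0,1]$**

We show by induction that each derived rule fails in at most $2s$ of the $\nu_j$. This holds for the rules of $\mathcal R$.

Consider an inference with at most $k$ premises. Since $n-1>2sk$, some $\nu_j$ satisfies all premises and hence the conclusion. If the condition of the conclusion misses layer 0, the conclusion then holds in every $\nu_j$. Otherwise the claim applies, because derived rules are entailed by $\mathcal R$.

So a derived rule $X\xrightarrow{x_1,x_2}Y$ holds in some $\nu_j$, which forces $x_2=1$. Soundness forces $x_1=0$. ∎

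The proof also works if rules assert that their conditions have positive probability. A rule entailed in that sense is entailed in ours, since any model can be mixed with a small multiple of one in which all conditions of $\mathcal R$ are positive. Furthermore, every $\nu_j$ gives positive probability to the conditions of $\mathcal R$ and to all events meeting layer 0.

**Example (Long chain)**
For $k=4$ and $\ell=10$ we obtain a chain of 3526 variables that entails $P(Y|X)<0.001$. DUCK answers $[0,1]$, whichever sound interval rules with four premises are added to it. Yet the bound can be derived by carrying the equation $P(Z_a)=\frac12+2^{-a}\zeta P(X)$ along the chain. This equation is a statement of size two, but it is not an uncertain rule.

### 3.2 Calculi with Arbitrary Statements

The example suggests enriching the statements. This cannot succeed beyond bounded treewidth.

**Theorem 3.4 (Planar obstruction)**
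*For all $d,k\ge2$ there is a planar graph $G_{d,k}$, of treewidth bounded in terms of $d$ alone, with the following property. Every graph that has $G_{d,k}$ as a minor carries an elementary rule base $\mathcal R$ with variables $X,Y$ such that:*

*(a) The precise answer to $(Y|X)$ is $[0,0]$, while every $(d,k)$-calculus answers $[0,1]$.*

*(b) For some $\theta>0$, the rule base $\mathcal R\cup\{\Omega\xrightarrow{\theta}Y\}$ has no model, but no $(d,k)$-calculus derives an unsatisfiable statement from it.*

In particular, additional premises cannot make up for statements that are too small. For fixed $d$, there is one treewidth at which every $k$ fails.

The proof rests on a general criterion. Put $b=2^d$, and call a function *simple* if it takes at most $b$ values. The *function of a point rule* $A\xrightarrow{x}B$ is $AB-xA$.

**Lemma 3.5 (A world that cannot be excluded)**
*Let $d,k\ge2$, $s\ge1$ and $m>(k+1)s$. Let $\mathcal R$ consist of point rules, let $y\in T\subseteq\Omega$, and let $\mu$ be a model of $\mathcal R$ with support $T\setminus\{y\}$. Let $U\subseteq\mathbb R^T$ be spanned by the constant $1$ and the restrictions of the functions of the rules. Suppose that the indicator $1_y$ lies in $U$, and that there are linear functionals $\alpha_1,\dots,\alpha_m$ on $U$ such that:*

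*(i) $\alpha_j(1)=0$ and $\alpha_j(1_y)=1$ for all $j$;*

*(ii) if $u$ is the function of a rule, then $\alpha_j(u)\ne0$ for at most one $j$;*

*(iii) if $u\in U$ is a sum of $b+1$ simple functions on $T$, then all but at most $s$ of the numbers $\alpha_j(u)$ are equal.*

*Let $X,Y$ be events with $X\cap T=Y\cap T=\{y\}$. Then for small $\theta>0$, no $(d,k)$-calculus derives from $\mathcal R\cup\{\Omega\xrightarrow{\theta}Y\}$ an unsatisfiable statement, or a rule $X\xrightarrow{x_1,x_2}Y$ with $x_2<1$.*

**Proof:**

*Step 1: a piecewise linear section.* Let $\rho:\mathbb R^T\to W=\mathbb R^T/U$ be the quotient map. The simple functions form a finite union of subspaces $L$ of dimension at most $b$, one for each partition of $T$ into at most $b$ cells.

Choose a complete simplicial fan in $W$ such that every $\rho(L)$ is a union of its cones. To obtain one, take finitely many linear hyperplanes with intersection $\{0\}$ such that each $\rho(L)$ is an intersection of some of them, and triangulate the resulting fan.

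For each ray of the fan choose a preimage under $\rho$ of a generator. Choose it simple whenever the ray lies in some $\rho(L)$. Extending linearly over each cone gives a continuous, positively homogeneous map $\sigma:W\to\mathbb R^T$ with $\rho\sigma=\mathrm{id}$. Put
$$e(f)=f-\sigma(\rho f)\in U.$$
If $f\in L$, then $\rho f$ lies in a cone that is contained in $\rho(L)$ and so has at most $b$ rays. Hence $e(f)$ is a sum of $b+1$ simple functions.

*Step 2: superadditive functionals.* Extend each $\alpha_j$ linearly to $\mathbb R^T$. Let the linear forms $l_1,l_2,\dots$ define the finitely many hyperplanes spanned by cones of codimension one. Put $\psi=-M\sum_i|l_i|$.

The function $\alpha_j\sigma$ is continuous, and it is linear on each chamber of this arrangement. Across a wall in $\{l_i=0\}$ its gradient jumps by a multiple of $l_i$. So for large $M$, every $\psi-\alpha_j\sigma$ bends downward at every wall. It is then concave along generic lines, and by continuity it is concave. Define
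$$h_j(f)=\mu(f)+\theta\bigl(\alpha_j(e(f))+\psi(\rho f)\bigr).$$
Each $h_j$ is concave and positively homogeneous, hence superadditive. Moreover
$$h_j(u)=\mu(u)+\theta\alpha_j(u)\qquad(u\in U). \tag{4}$$
Thus $h_j(\pm1)=\pm1$ and $h_j(\pm1_y)=\pm\theta$. For small $\theta$ we also have $h_j(1_x)>0$ for all $j$ and all $x\in T\setminus\{y\}$. Superadditivity now shows that each $h_j$ is monotone.

If $f$ is simple, then by (iii) and Step 1 all but at most $s$ of the numbers $h_j(f)$ are equal. Call their common value $H(f)$. Since $m>(k+1)s$, any $k+1$ simple functions share an index $j$ at which $h_j$ agrees with $H$ on all of them. Consequently $H$ is positively homogeneous, and for simple functions
$$f\ge f_1+\dots+f_t,\quad 0\le t\le k\qquad\Longrightarrow\qquad H(f)\ge H(f_1)+\dots+H(f_t). \tag{5}$$
We apply $H$ to simple functions on $\Omega$ by restricting them to $T$.

*Step 3: safe statements.* Let $\mathcal P$ be a partition of $\Omega$ into at most $b$ cells, and let $L_{\mathcal P}$ be the space of functions that are constant on its cells. Let $C_{\mathcal P}$ be the set of linear functionals $\pi$ on $L_{\mathcal P}$ with $\pi\ge H$.

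By (5) and $H(\pm1)=\pm1$, these functionals are probability vectors on the cells. By (5) and the Hahn–Banach theorem, $C_{\mathcal P}$ is a nonempty compact convex set with
$$\min_{\pi\in C_{\mathcal P}}\pi(f)=H(f)\qquad(f\in L_{\mathcal P}).$$

Call a statement *safe* if it holds for every $\pi\in C_{\mathcal P}$, where $\mathcal P$ is the partition generated by its events. For the function $u$ of any rule in $\mathcal R\cup\{\Omega\xrightarrow{\theta}Y\}$, conditions (i), (ii) and equation (4) give $H(u)=H(-u)=0$. So these rules are safe.

*Step 4: inferences preserve safety.* Consider an inference with safe premises, whose partitions are $\mathcal P_1,\dots,\mathcal P_t$. Let $\mathcal P$ be the partition of the conclusion and let $\pi\in C_{\mathcal P}$. By soundness it suffices to find a distribution $P$ on $\Omega$ that induces $\pi$ on $\mathcal P$ and a member of $C_{\mathcal P_i}$ on each $\mathcal P_i$.

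Suppose there is none. The distributions $P$ that induce $\pi$ give a compact convex set of tuples of marginals on $\mathcal P_1,\dots,\mathcal P_t$, and this set is disjoint from $\prod_iC_{\mathcal P_i}$. Separation yields $f_i\in L_{\mathcal P_i}$ with
$$\max_{P\text{ inducing }\pi}P\Bigl(\sum_if_i\Bigr)<\sum_iH(f_i).$$
The left side equals $\pi(f)$, where $f\in L_{\mathcal P}$ is the cellwise maximum of $\sum_if_i$. But $\pi(f)\ge H(f)\ge\sum_iH(f_i)$ by (5), a contradiction.

Thus all derived statements are safe, and safe statements are satisfiable. For the partition generated by $X$ and $Y$, every $\pi\in C_{\mathcal P}$ has $\pi(X)=\pi(XY)=\theta$. So a safe rule $X\xrightarrow{x_1,x_2}Y$ has $x_2=1$. ∎

Note that $H(A)>0$ whenever $A$ meets $T$. The rules used below therefore remain safe if they also assert that their conditions have positive probability.

**Proof of Theorem 3.4: the rule base**

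The construction is a probabilistic analogue of Tseitin's parity formulas [Tse 68], with conservation of flow in place of parity.

Put $s=10\,b^{b+1}$ and $m=(k+1)s+1$. Consider the wall with vertices $(i,j)$, where $1\le i\le m$ and $1\le j\le2s+2$. It has all horizontal edges, and it has a vertical edge between $(i,j)$ and $(i+1,j)$ when $i+j$ is even. Its $m$ *rows* are disjoint paths. Its $s+1$ *columns* are the subgraphs induced by $j\in\{2t-1,2t\}$. They are disjoint and connected, and each meets every row.

Add dangling edges so that every vertex has exactly three edges. A *port* $p$ is a vertex together with one of its edges. Give the two ports of each proper edge the signs $\varepsilon_p=+1$ and $-1$, and put $\varepsilon_p=0$ on dangling edges. Fix a vertex $v_0$.

The variables are $X$, $Y$, one variable $Z_e$ for each edge, and one variable $A_p$ for each port. The rules are
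$$
\begin{array}{ll}
A_p\xrightarrow{0}A_{p'} & \text{for distinct ports } p,p' \text{ at the same vertex},\\
A_p\xrightarrow{0}Y & \text{for the ports at } v_0,\\
Z_e\xrightarrow{1/3+\varepsilon_p/9}A_p,\quad \overline{Z_e}\xrightarrow{1/3-\varepsilon_p/9}A_p\quad & \text{for each port } p \text{ with edge } e.
\end{array}
$$

Let $G_{d,k}$ be the graph of these rules. It arises from the wall by replacing vertices with triangles and placing one vertex on each edge. The vertex $Y$ lies inside one triangle, and $X$ is isolated. So $G_{d,k}$ is planar. Taking as bags the variables belonging to two consecutive rows, together with $X$ and $Y$, shows that its treewidth is $O(s)$, independently of $k$.

For a port $p$ with edge $e$ put
$$z_p=2Z_e-1,\qquad r_p=A_p-\tfrac13-\tfrac19\varepsilon_pz_p .$$
The last two rules have the functions $\frac12(1\pm z_p)r_p$. The signs cancel along each edge, so
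$$\sum_pr_p=\sum_v\Bigl(\sum_{p\text{ at }v}A_p-1\Bigr). \tag{6}$$
In a model the left side has mean zero. Each term on the right has mean at most zero, and the term of $v_0$ has mean at most $-P(Y)$. Hence $P(Y)=0$ in every model.

To obtain a model $\mu$, let $X$ and $Y$ be false and let the $Z_e$ be independent and fair. Order the ports at each vertex cyclically, writing $p^+$ for the successor of $p$. Given the $Z_e$, make exactly one $A_p$ true at each vertex, choosing $p$ independently with probability
$$\tfrac13+\tfrac19(\varepsilon_pz_p-\varepsilon_{p^+}z_{p^+})\ \ge\ \tfrac19 .$$
Since $z_{p^+}$ is independent of $z_p$, all rules hold. The variable $X$ is unconstrained, so the precise answer to $(Y|X)$ is $[0,0]$.

**Proof of Theorem 3.4: the criterion applies**

The support $T_0$ of $\mu$ is a product, with a two-valued coordinate for each edge and a three-valued coordinate for each vertex. Obtain $y$ from a world of $T_0$ by making $X$ and $Y$ true and all $A_p$ at $v_0$ false. Put $T=T_0\cup\{y\}$.

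The functions of the rules with probability $0$ vanish on $T$, and (6) gives $1_y=-\sum_pr_p$ on $T$. The elements of $U$ have the form
$$u=\lambda_*+\sum_p(\lambda_p+\lambda_p'z_p)\,r_p .$$
Call a vertex or edge *idle* if the restriction of $u$ to $T_0$ does not depend on its coordinate. We note two facts.

1. At an idle vertex, $\lambda_p+\lambda_p'z_p$ is the same for the three ports, whatever the values of the three $z_p$. So these ports have $\lambda_p'=0$ and equal $\lambda_p$.
2. Let a proper edge with ports $p,p'$ be idle and have idle ends. By fact 1, its variable occurs in $u$ only in the term $-\frac19\varepsilon_p(\lambda_p-\lambda_{p'})z_p$. So $\lambda_p=\lambda_{p'}$.

If $u=0$ on $T$, then everything is idle. Hence all $\lambda_p'$ vanish and all $\lambda_p$ equal some $\lambda$. Then $u=\lambda_*-\lambda1_y$, so $\lambda_*=\lambda=0$. The coefficients of an element of $U$ are therefore unique.

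Choose a port $p_j$ at a vertex of row $j$ and put $\alpha_j(u)=-\lambda_{p_j}$. Conditions (i) and (ii) are immediate.

For (iii), let $u$ be a sum of $b+1$ simple functions. It takes at most $b^{b+1}$ values. Apply Lemma 3.3 to the incidence graph of the wall, which has maximum degree three. It shows that at most $s$ vertices and edges are not idle. So at least one column and at least $m-s$ rows are entirely idle. Their union is connected, and by facts 1 and 2 the coefficient $\lambda_p$ is constant on its ports. This proves (iii). Lemma 3.5 and soundness now give (a) and (b) on $G_{d,k}$.

Finally let $G$ have $G_{d,k}$ as a minor. Move each rule to an edge of $G$ that joins the two branch sets concerned. On each edge $CC'$ inside a branch set add the rules $\overline C\xrightarrow{1}\overline{C'}$ and $\overline{C'}\xrightarrow{1}\overline C$. Identify each old world with the corresponding world that is constant on the branch sets and false elsewhere. The new rule base still entails $P(Y)=0$, and the functions of the added rules vanish on $T$. So the argument applies unchanged. ∎

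### 3.3 The Size of a Precise Inference Step

The premises of a step in a $(d,k)$-calculus refer to at most $k\,2^d$ cell probabilities. Theorem 2.5 achieves precision at treewidth $w$ with $2^{O(w)}$ of them. Up to the constant in the exponent, no calculus does better.

**Theorem 3.6 (Exponential steps)**
*Let $d,k\ge2$ and $k\,4^d\le2^{w-4}$. Then some rule base on a graph of treewidth at most $w$ has a query between basic events with precise answer $[0,0]$, to which every $(d,k)$-calculus answers $[0,1]$.*

Unlike the previous constructions, this one uses compound events and irrational probabilities.

**Proof:** Take $w-2$ variables, and call their $N=2^{w-2}$ truth assignments *addresses*. Enumerate the sets consisting of one or two addresses as $J_1,\dots,J_n$. For the two-element sets choose numbers $t_i\in(0,1/N)$ that are algebraically independent over $\mathbb Q$. For the singletons define $t_i>0$ by requiring
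$$\sum_{i:\,a\in J_i}t_i=1\qquad\text{for every address } a .$$

Take further variables $C_0,\dots,C_n$ and $X$. Put $D_i=\overline{C_{i-1}}C_i$ and $Y=\overline{C_n}$. Let $B_i$ be the event that $C_0$ holds and the address lies in $J_i$. The rules are
$$\Omega\xrightarrow{1/2}C_0,\qquad C_{i-1}\xrightarrow{1}C_i,\qquad B_i\cup D_i\xrightarrow{t_i/(1+t_i)}D_i\qquad(1\le i\le n).$$
The bags formed by the address variables and $C_0,C_{i-1},C_i$, together with a bag for $X$, show that the treewidth is at most $w$.

Call a world *nested* if in it $C_0\le C_1\le\dots\le C_n$. Models are concentrated on nested worlds. On these, the functions of the rules $C_{i-1}\xrightarrow{1}C_i$ vanish, and the others are positive multiples of $r_0=2C_0-1$ and $r_i=D_i-t_iB_i$. We have $\sum_{i=0}^nr_i=-Y$ on nested worlds. So $P(Y)=0$ in all models, while $X$ is unconstrained.

Let $T$ consist of the following nested worlds: one world $x_a$ in $C_0$ for each address $a$, one world $x^i$ in each $D_i$, and one world $y$ in $Y$. Let $X$ be true only at $y$. Then
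$$\mu(x_a)=\frac1{2N},\qquad\mu(x^i)=\frac{t_i|J_i|}{2N}$$
defines a model with support $T\setminus\{y\}$. For $u=\lambda_*+\sum_{i=0}^n\lambda_ir_i$ we have
$$\lambda_*=\mu(u),\qquad\lambda_0=\lambda_*-u(y),\qquad\lambda_i=u(x^i)-u(y)\quad(i\ge1), \tag{7}$$
so the coefficients are unique. Write $\lambda_{(a)}$ for the coefficient belonging to the singleton $\{a\}$, and put $\alpha_a(u)=-\lambda_{(a)}$. These $m=N$ functionals satisfy (i) and (ii) of Lemma 3.5.

For (iii), let $u$ be a sum of $b+1$ simple functions. The field $F$ generated by $\lambda_*$ and the values of $u$ has transcendence degree at most $D=b^2+b+1$ over $\mathbb Q$. By (7) it contains all $\lambda_i$. For every address $a$,
$$\sum_{i:\ a\in J_i,\ |J_i|=2}(\lambda_i-\lambda_{(a)})\,t_i=\lambda_*+\lambda_0-\lambda_{(a)}-u(x_a)\ \in F .$$
This is a linear system over $F$ that is solved by the algebraically independent $t_i$. If it has rank $r$, then $r$ of these numbers lie in the field generated by $F$ and the remaining ones. Hence $r\le D$.

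A set $J_i=\{a,a'\}$ with $\lambda_{(a)}\ne\lambda_{(a')}$ has a nonzero column in this system, and the columns of disjoint sets have disjoint supports. So a maximal disjoint family of such sets has at most $D$ members. On the addresses it does not cover, $\lambda_{(a)}$ is constant. Thus (iii) holds with $s=2D$.

Since $b\ge4$ and $k\ge2$, we have $(k+1)s<4kb^2\le N$. So Lemma 3.5 applies. ∎

## 4 Summary and Outlook

The reach of local deduction depends on what its statements can express:

| statements | precision is attainable exactly on | otherwise |
|---|---|---|
| intervals for conditional probabilities | bounded treedepth | $[0,1]$ instead of $[0,\delta]$ |
| arbitrary statements of bounded size | bounded treewidth | $[0,1]$ instead of $[0,0]$ |

This gives a static analysis of the kind requested in [TGK 92]. Let $h$ be the largest number of vertices on a branch of a depth-first search forest of the rule graph. By Theorems 2.4 and 3.2, the least number of premises with which an interval calculus can be precise on that graph lies between $(h-6)/682$ and $2^{O(h^2)}$.

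On any class where iterated interval propagation can be guaranteed precise, one sufficiently large step is already precise. Beyond bounded treedepth, intervals must be replaced by richer statements. Beyond bounded treewidth, steps of unbounded size are unavoidable. The proposal of [TGK 92] to combine local with global methods is in this sense forced.

These are guarantees over all rule bases on a graph, and a particular rule base may behave better. Three questions remain open.

1. We do not know the corresponding classification for rule bases without negation.
2. The gap between the linear and the exponential bound on the number of premises is large.
3. We have not determined the graph classes on which interval calculi can detect every inconsistency. By Theorem 3.4, bounded treewidth is not enough.
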